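# A Short Proof of the Extreme Value Theory for SiZer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hannig and Marron (2006) found the limiting distribution of the maximum of a SiZer map, in a Gaussian model with a fixed number of rows and a number of columns tending to infinity. This article gives a short, self-contained proof of their row-wise and global theorems. An exact formula for the density of the maximum and one Gaussian regression show that the distribution function asymptotically solves a linear differential equation. No extreme value theorem for dependent variables, comparison inequality, blocking, or Poisson approximation is used. In the same model, the argument also gives convergence in total variation and the limit of the two-sided maximum.

KEY WORDS: Cluster index; Extreme value theory; Gaussian regression; Multiple testing; SiZer.

## 1. INTRODUCTION

SiZer (Chaudhuri and Marron 1999) looks for structure in a curve by testing the slope of a kernel smooth at many locations and bandwidths. The results form a map, with a column for each location and a row for each bandwidth. Neighboring tests are strongly dependent, so a good simultaneous critical value requires the null distribution of the largest test statistic.

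Hannig and Marron (2006) modeled these statistics by a triangular array of Gaussian variables. They proved that the maximum over a row has a Gumbel limit with an explicit cluster index. They also proved that, for a fixed number of rows, the maximum over the map behaves as if the rows were independent.

Their proof has three stages. It verifies the hypotheses of theorem 2.2 of Hsing, Hüsler, and Reiss (1996), which supplies the limit law for one row. It then evaluates the cluster index of that theorem, a probability involving an exponential variable and a Gaussian sequence. Finally, it separates the rows with the normal comparison inequality of Li and Shao (2002). The theorem of Hsing et al. has since been extended to lattice fields (French and Davis 2013) and to vector sequences (Hashorva, Peng, and Weng 2015). The recent theory of SiZer for images (Liu, Hannig, and Marron 2025) again proceeds by checking the hypotheses of such a theorem.

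The proof given here asks a different question. If a given pixel has the high value $u$, what is the chance that it is the maximum of the map? Two things must happen. The slope at that pixel must be small enough for it to beat its two neighbors, which has probability about $\vartheta_k$, the cluster index of its row. The distant pixels must also stay below $u$, which has probability about $F(u)$, where $F$ is the distribution function of the maximum itself. These events are nearly independent. Summing over $r$ rows of $g$ pixels gives

$$
F'(u)\approx(\vartheta_1+\cdots+\vartheta_r)\,g\,\phi(u)\,F(u),
$$

where $\phi$ is the standard normal density. Solving this equation proves both theorems at once.

The ingredients have precedents. The density formula is the finite version of the representation of Taylor, Takemura, and Adler (2005); see also Azaïs and Wschebor (2008) and Chernozhukov, Chetverikov, and Kato (2015). The first two of these works also regress a smooth field on its value and slope. Bounds from discrete local maxima were developed by Taylor, Worsley, and Gosselin (2007), and Dieker and Yakir (2014) expressed Pickands constants through the probability that a process peaks at the origin. Comparing a conditioned field with the original one is the idea behind Chen–Stein couplings (Barbour, Holst, and Janson 1992), which Beliaev and Hegde (2026) applied to high maxima of smooth fields. The contribution here is to close the density formula into an equation for $F$. We have not seen the limit law derived in that way.

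Section 2 states the theorems and the two lemmas behind them. Section 3 compares the proofs and gives some consequences, and Section 4 lists open problems. Complete proofs are in the Appendix.

## 2. DISTRIBUTION OF THE MAXIMUM

### 2.1 The Gaussian Model

Fix $r\ge1$, $C>0$, and $0<d<1$. For each $g$, let $T_{i,k}$, $1\le i\le g$, $1\le k\le r$, be jointly Gaussian with mean 0 and variance 1. The dependence on $g$ is suppressed, and all limits are taken as $g\to\infty$. The correlations are

$$
\operatorname{corr}(T_{i,k},T_{i+j,l})=R_{kl}(j\epsilon),\qquad \epsilon=(\log g)^{-1/2}, \tag{1}
$$

where

$$
R_{kl}(t)=\left(\frac{2d^{k+l}}{d^{2k}+d^{2l}}\right)^{3/2}(1-w)e^{-w/2},\qquad w=\frac{C^2t^2}{d^{2k}+d^{2l}}. \tag{2}
$$

This is the model in equation (12) of Hannig and Marron (2006). Like their theorems, ours concern this model and not the approximation of real test statistics by it.

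Only three properties of (2) are needed.

- **(C1)** Each $R_{kk}$ is even and four times continuously differentiable, and $R_{kk}(t)=1-a_k^2t^2+O(t^4)$ as $t\to0$, for some $a_k>0$.
- **(C2)** For each $\eta>0$, the values $R_{kl}(t)$ with $k\ne l$ or $|t|\ge\eta$ are bounded above by a constant less than 1.
- **(C3)** $R_{kl}(t)=O(e^{-|t|})$ as $|t|\to\infty$.

Because $(1-w)e^{-w/2}=1-3w/2+O(w^2)$, condition (C1) holds with $a_k=\sqrt3\,C/(2d^k)$. Condition (C2) holds because $(1-w)e^{-w/2}\le e^{-3w/2}$ and the first factor in (2) is less than 1 for $k\neq l$. Condition (C3) is clear.

Let $\Phi$ be the standard normal distribution function, let $\bar\Phi=1-\Phi$, and put

$$
u(x)=\sqrt{2\log g}+\frac{x}{\sqrt{2\log g}}-\frac{\log\log g+\log4\pi}{\sqrt{8\log g}}.
$$

The tail estimate $\bar\Phi(v)\sim\phi(v)/v$ gives $g\bar\Phi(u(x))\to e^{-x}$.

### 2.2 The Row-Wise Limit

For a stationary Gaussian sequence whose correlations are fixed and decay fast enough, the maximum behaves as in the independent case (Berman 1964). In SiZer the correlation between neighbors tends to 1, and exceedances occur in clusters. The first theorem of Hannig and Marron measures this effect.

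**Theorem 1.** *Fix $C>0$. For each $g$, let $T_1,\dots,T_g$ be a stationary Gaussian sequence with mean 0, variance 1, and lag $j$ correlation*

$$
e^{-j^2C^2/(4\log g)}\left[1-\frac{j^2C^2}{2\log g}\right].
$$

*Then, for every real $x$,*

$$
P\Big[\max_{i\le g}T_i\le u(x)\Big]\to e^{-\vartheta e^{-x}},\qquad \vartheta=2\Phi\left(\frac{\sqrt3\,C}{2}\right)-1.
$$

### 2.3 The Global Limit

Write $M=\max_{i,k}T_{i,k}$. Their second theorem says that the cluster indices of the rows add. We state it under the conditions that the proof uses.

**Theorem 2.** *Let $r$ be fixed, and let the Gaussian array have correlations (1), where the functions $R_{kl}$ satisfy (C1)–(C3). Put $\vartheta_k=2\Phi(a_k)-1$ and $\Theta=\vartheta_1+\cdots+\vartheta_r$. Then, for every real $x$,*

$$
P[M\le u(x)]\to e^{-\Theta e^{-x}}.
$$

*In particular, this holds for the SiZer correlation (2), with $\vartheta_k=2\Phi\big(\sqrt3\,C/(2d^k)\big)-1$.*

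Theorem 1 is the case $r=1$ of (2), with $Cd$ in place of $C$. It therefore needs no separate proof.

### 2.4 The Proposed Argument

Denote pixels by $p$ and $q$, and put $\rho_{pq}=E(T_pT_q)$. By (C2), $\rho_{pq}<1$ for $q\ne p$, so we may define

$$
W_p=\max_{q\ne p}\frac{T_q-\rho_{pq}T_p}{1-\rho_{pq}}.
$$

This is the height that $T_p$ must reach in order to be the maximum. Both lemmas are stated under the assumptions of Theorem 2.

**Lemma 1.** *The maximum $M$ has density $\phi(v)\sum_pP[W_p\le v]$.*

**Lemma 2.** *If $u=u_g\sim\sqrt{2\log g}$, then, uniformly over pixels $p=(i,k)$ with $1<i<g$,*

$$
P[W_p\le u]=\vartheta_k\,P[M\le u]+o(1).
$$

A picture explains the constant in Lemma 2. Given $T_p=u$, the row of $p$ is locally close to the parabola $u+\sqrt2\,a_kZt-ua_k^2t^2$, where $Z$ is the standardized slope. The vertex lies about $Z/(2a_k)$ pixels from $p$. So $p$ is the highest pixel of its cluster when the vertex is within half a pixel, that is, when $|Z|\le a_k$. The parabolic shape of high peaks is classical (Leadbetter, Lindgren, and Rootzén 1983, chap. 10). It also underlies Hannig and Marron's observation that the Gaussian sequence in their cluster index reduces to a single variable.

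## 3. ANALYSIS OF THE ARGUMENT

### 3.1 Comparison With the Original Proof

Each stage of the original proof is removed.

1. The theorem of Hsing et al., together with the verification of its hypotheses, is replaced by Lemmas 1 and 2 and an integrating factor. Nothing is cited in its place.
2. The cluster index appears directly as $P[|Z|\le a_k]$. We condition on an exact height, so there is no exponential overshoot to integrate out.
3. The rows are never separated. Pixels in other rows are covered by the same estimates as those in the row of $p$, and the indices add because the density in Lemma 1 is a sum.

The proof also has no block length to send to infinity and no sum over pairs of exceedances, as there would be in the double-sum method (see Dębicki, Hashorva, and Rolski 2026 for a survey). Apart from elementary calculus, it uses Gaussian regression, the normal tail, the union bound, and bounded convergence.

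### 3.2 Consequences

Following Hsing et al., Hannig and Marron compute critical values from the Gaussian power distribution $\Phi^{\Theta g}$. Because our argument works with densities, it justifies this approximation in a strong sense. It also handles both tails together.

**Corollary.**

*(a) Under the assumptions of Theorem 2, the total variation distance between the law of $M$ and the law with distribution function $\Phi^{\Theta g}$ tends to 0.*

*(b) For the SiZer correlation (2) with $r$ fixed, $P[\max_p|T_p|\le u(x)]\to e^{-2\Theta e^{-x}}$. For $0<\alpha<1$, the two-sided test with the global critical value $C_G=\Phi^{-1}\big((1-\alpha/2)^{1/(\Theta g)}\big)$ has limiting size $\alpha-\alpha^2/4$.*

## 4. FUTURE WORK

Three questions are left open.

1. At practical values of $g$, the dependence between rows makes the global adjustment conservative. Lemma 1 is exact, so a finer estimate of $P[W_p\le u]$ might give a useful correction.
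2. We keep $r$ and $d$ fixed. If the bandwidths became dense as $g$ grows, neighboring rows would share clusters, and the regression would also need a slope in the scale direction.
3. For images, Liu et al. (2025) give upper bounds for the cluster indices. Regression on both partial slopes may identify them exactly.

## APPENDIX: PROOFS

### A.1 Proof of Lemma 1

The inequality $T_q\le T_p$ is the same as $T_q-\rho_{pq}T_p\le(1-\rho_{pq})T_p$. Hence $M=T_p$ if and only if $W_p\le T_p$. Each $T_q-\rho_{pq}T_p$ is uncorrelated with $T_p$, so $W_p$ is independent of $T_p$. Ties have probability 0 because $\rho_{pq}<1$. Therefore, for every $u$,

$$
P[M>u]=\sum_pP[T_p>u,\ W_p\le T_p]=\int_u^\infty\phi(v)\sum_pP[W_p\le v]\,dv.\qquad\blacksquare
$$

### A.2 Proof of Lemma 2

Fix $p=(i,k)$, and abbreviate $R=R_{kk}$, $a=a_k$, and $\rho_q=\rho_{pq}$. All estimates below are uniform in $i$. Note that $u\epsilon\to\sqrt2$. For events, write $A\simeq B$ if the probability of their symmetric difference tends to 0.

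Define the standardized slope at $p$ by

$$
Z=\frac{T_{i+1,k}-T_{i-1,k}}{s},\qquad s^2=2\{1-R(2\epsilon)\}=8a^2\epsilon^2\{1+O(\epsilon^2)\}.
$$

It is standard normal, and it is independent of $T_p$ because $R$ is even. Regression on $T_p$ and $Z$ gives

$$
T_q=\rho_qT_p+\sigma_qZ+S_q,\qquad \sigma_q=E(T_qZ),\qquad \operatorname{var}S_q=1-\rho_q^2-\sigma_q^2,
$$

where the family $(S_q)$ is independent of $(T_p,Z)$. Thus $W_p\le u$ if and only if

$$
\sigma_qZ+S_q\le u(1-\rho_q)\quad\text{for all }q\ne p. \tag{A.1}
$$

Call a pixel $q=(i+j,l)\neq p$ *near* if $|j|\le(\log g)^2$, and *far* otherwise. There are $O(u^4)$ near pixels. Let $A_{\rm near}$ and $A_{\rm far}$ be the events that the inequality in (A.1) holds for all near pixels and for all far pixels, respectively.

**Near pixels.** By (C1), $R'(t)=-2a^2t+O(|t|^3)$. Fix $\eta>0$ so small that, on $[0,\eta]$, the function $R$ decreases and $1-R(t)\ge a^2t^2/2$. For $q=(i+j,k)$ with $t=j\epsilon$ and $\epsilon\le|t|\le\eta$,

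$$
1-\rho_q=a^2t^2+O(t^4),\qquad
\sigma_q=-\frac1s\int_{t-\epsilon}^{t+\epsilon}R'(y)\,dy=\sqrt2\,at+O(|t|^3). \tag{A.2}
$$

The terms in $t^2$ cancel in $1-\rho_q^2-\sigma_q^2$, so $\operatorname{var}S_q=O(t^4)$. For every other $q\ne p$, we have $\operatorname{var}S_q\le1$, and (C2) bounds $1-\rho_q$ below by a positive constant. Hence there is a constant $K$ such that, for large $g$ and all $q\ne p$,

$$
\operatorname{var}S_q\le K(1-\rho_q)^2,\qquad 1-\rho_q\ge1-R(\epsilon)\sim a^2\epsilon^2. \tag{A.3}
$$

Rewrite the inequality in (A.1) as $b_qZ+e_q\le1$, where

$$
b_q=\frac{\sigma_q}{u(1-\rho_q)},\qquad e_q=\frac{S_q}{u(1-\rho_q)}.
$$

By (A.3), $e_q$ is a centered Gaussian variable with variance at most $K/u^2$. So, for each $\delta>0$,

$$
P\Big[\max_{q\text{ near}}|e_q|>\delta\Big]=O\big(u^4e^{-\delta^2u^2/(2K)}\big)\to0.
$$

Since $\sigma_q^2\le1-\rho_q^2\le2(1-\rho_q)$, (A.3) also gives, uniformly in $q$,

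$$
b_q^2\le\frac{2}{u^2(1-\rho_q)}\le\frac{1+o(1)}{a^2}.
$$

At the two neighbors $q=(i\pm1,k)$, (A.2) gives $b_q\to\pm1/a$. It follows that $\max_{q\text{ near}}(b_qZ+e_q)-|Z|/a\to0$ in probability. The law of $|Z|$ is fixed and continuous, so

$$
A_{\rm near}\simeq\{|Z|\le a\}. \tag{A.4}
$$

**Far pixels.** Here $|j|\epsilon>(\log g)^{3/2}$. By (C3) and $1/s=O(u)$, we have $|\rho_q|+|\sigma_q|\le g^{-2}$ for all far $q$ once $g$ is large. Let $G$ be the event that $|T_p|\le u$, $|Z|\le u$, and no $T_q$ lies within $2ug^{-2}$ of $u$. Since $\phi\le1$,

$$
P[G^c]\le4\bar\Phi(u)+rg\cdot4ug^{-2}\to0.
$$

The inequality in (A.1) can be written as $T_q+\rho_q(u-T_p)\le u$. On $G$, for each far $q$, both $T_q+\rho_q(u-T_p)$ and $S_q$ lie within $2ug^{-2}$ of $T_q$. All three numbers are therefore on the same side of $u$. With $D=\{S_q\le u\text{ for all far }q\}$, this gives

$$
A_{\rm far}\simeq D\simeq\{T_q\le u\text{ for all far }q\}\simeq\{M\le u\}. \tag{A.5}
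$$

The last step holds because the remaining $O(u^4)$ pixels contain an exceedance of $u$ with probability $O(u^4\bar\Phi(u))\to0$.

**Conclusion.** The event $D$ is independent of $Z$. By (A.4) and (A.5),

$$
P[W_p\le u]=P[|Z|\le a]\,P[D]+o(1)=\vartheta_k\,P[M\le u]+o(1).\qquad\blacksquare
$$

### A.3 Proof of Theorems 1 and 2

For $0<\tau<g$, define $v_g(\tau)$ by $g\bar\Phi(v_g(\tau))=\tau$, and put

$$
H_g(\tau)=P[M\le v_g(\tau)],\qquad h_g(\tau)=\frac1g\sum_pP[W_p\le v_g(\tau)].
$$

Then $0\le h_g\le r$. Lemma 1 and the substitution $y=g\bar\Phi(v)$ give

$$
H_g(\tau)=1-\int_0^\tau h_g(y)\,dy. \tag{A.6}
$$

For fixed $y>0$ we have $v_g(y)\sim\sqrt{2\log g}$, so Lemma 2 applies. The $2r$ pixels in the first and last columns contribute at most $2r/g$ to $h_g$. Hence

$$
h_g(y)-\Theta H_g(y)\to0. \tag{A.7}
$$

By (A.6), (A.7), and bounded convergence, for each fixed $\tau>0$,

$$
e^{\Theta\tau}H_g(\tau)-1=\int_0^\tau e^{\Theta y}\{\Theta H_g(y)-h_g(y)\}\,dy\to0.
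$$

Thus $H_g(\tau)\to e^{-\Theta\tau}$. Finally, $\tau_g=g\bar\Phi(u(x))\to e^{-x}$, and $H_g$ is Lipschitz with constant $r$ by (A.6). Therefore

$$
P[M\le u(x)]=H_g(\tau_g)\to e^{-\Theta e^{-x}}.
$$

This proves Theorem 2, and Theorem 1 is the special case noted in Section 2.3. $\blacksquare$

### A.4 Proof of the Corollary

(a) By (A.6), $h_g$ is the density of $g\bar\Phi(M)$. By (A.7) and the limit of $H_g$, it converges pointwise to $\Theta e^{-\Theta\tau}$. If $M'$ has distribution function $\Phi^{\Theta g}$, then $g\bar\Phi(M')$ has density $\Theta(1-\tau/g)^{\Theta g-1}$ on $(0,g)$, with the same limit. Scheffé's lemma now gives the claim, because the one-to-one map $v\mapsto g\bar\Phi(v)$ preserves total variation distance.

(b) Append the $r$ rows $-T_{i,k}$ to the array. The correlation between an old row and a new row is $-R_{kl}(t)$, which is at most $\max_{w\ge0}(w-1)e^{-w/2}=2e^{-3/2}<1$. So the enlarged array satisfies (C1)–(C3). Its maximum is $\max_p|T_p|$, and its cluster indices sum to $2\Theta$. Theorem 2 gives the first claim, and part (a) gives

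$$
P\Big[\max_p|T_p|\le C_G\Big]=\Phi(C_G)^{2\Theta g}+o(1)=(1-\alpha/2)^2+o(1).\qquad\blacksquare
$$

## REFERENCES

Azaïs, J.-M., and Wschebor, M. (2008), "A General Expression for the Distribution of the Maximum of a Gaussian Field and the Approximation of the Tail," *Stochastic Processes and Their Applications*, 118, 1190–1218.

Barbour, A. D., Holst, L., and Janson, S. (1992), *Poisson Approximation*, Oxford: Oxford University Press.

Beliaev, D., and Hegde, A. (2026), "High Local Maxima of Stationary Smooth Gaussian Fields," arXiv:2602.20434.

Berman, S. M. (1964), "Limit Theorems for the Maximum Term in Stationary Sequences," *The Annals of Mathematical Statistics*, 35, 502–516.

Chaudhuri, P., and Marron, J. S. (1999), "SiZer for Exploration of Structures in Curves," *Journal of the American Statistical Association*, 94, 807–823.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2015), "Comparison and Anti-Concentration Bounds for Maxima of Gaussian Random Vectors," *Probability Theory and Related Fields*, 162, 47–70.

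Dębicki, K., Hashorva, E., and Rolski, T. (2026), "Exact Asymptotics for Gaussian Extremes: Scalar Methods and Vector Extensions," arXiv:2612.45775.

Dieker, A. B., and Yakir, B. (2014), "On Asymptotic Constants in the Theory of Extremes for Gaussian Processes," *Bernoulli*, 20, 1600–1619.

French, J. P., and Davis, R. A. (2013), "The Asymptotic Distribution of the Maxima of a Gaussian Random Field on a Lattice," *Extremes*, 16, 1–26.

Hannig, J., and Marron, J. S. (2006), "Advanced Distribution Theory for SiZer," *Journal of the American Statistical Association*, 101, 484–499.

Hashorva, E., Peng, L., and Weng, Z. (2015), "Maxima of a Triangular Array of Multivariate Gaussian Sequence," *Statistics & Probability Letters*, 103, 62–72.

Hsing, T., Hüsler, J., and Reiss, R.-D. (1996), "The Extremes of a Triangular Array of Normal Random Variables," *The Annals of Applied Probability*, 6, 671–686.

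Leadbetter, M. R., Lindgren, G., and Rootzén, H. (1983), *Extremes and Related Properties of Random Sequences and Processes*, New York: Springer-Verlag.

Li, W. V., and Shao, Q.-M. (2002), "A Normal Comparison Inequality and Its Applications," *Probability Theory and Related Fields*, 122, 494–508.

Liu, R., Hannig, J., and Marron, J. S. (2025), "Advanced Distribution Theory for Significance in Scale Space," arXiv:2510.27023.

Taylor, J., Takemura, A., and Adler, R. J. (2005), "Validity of the Expected Euler Characteristic Heuristic," *The Annals of Probability*, 33, 1362–1396.

Taylor, J. E., Worsley, K. J., and Gosselin, F. (2007), "Maxima of Discretely Sampled Random Fields, With an Application to 'Bubbles'," *Biometrika*, 94, 1–18.
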